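# Positive Almost-Sure Termination of Polynomial Random Walks with Window Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In iteration $n$, a polynomial random walk flips a coin of bias $p$ and takes one of two steps of order $n^d$. Winkler and Kovács give conditions for positive almost-sure termination (PAST) of such a loop when it stops on crossing zero. We ask what happens when it must *land* within distance $cn^{d-s}$ of zero, so that it can jump over its exit.

Assuming that the leading terms of the steps have mean zero and that the runtime is not bounded, we determine the tail of the runtime up to a factor $n^{o(1)}$, for all $p\in(0,1)$ and $c,d,s>0$. The answer depends on the arithmetic of $p$. For $1/4<s<1/2$, the loop terminates almost surely exactly when $p$ is irrational, and a finite degree threshold for PAST exists exactly when $p$ is neither rational nor a Liouville number. For rational $p$ and $s=1/4$, the tail exponent varies with $c$ and solves an explicit equation in Gamma functions. For example, the fair walk with steps $\pm n$, started at $100$ and guarded by $y^4>\gamma n^3$ with $\gamma>0$, is PAST exactly when $\gamma$ exceeds the transcendental number $\Gamma(1/3)^{42}/(2^93^5\pi^{21})\approx275.05$.

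## 1 Introduction

A probabilistic loop is almost-surely terminating (AST) if its runtime $T$ is finite with probability one, and PAST if $\mathbb E(T)<\infty$. Winkler and Kovács [20] study loops with guard $y>0$ that add one of two polynomials in the loop counter to $y$. They prove PAST when the degree exceeds both the degree of the drift and a threshold $d_{\min}(p)$.

A walk with growing steps usually crosses zero with a large overshoot. *This paper asks when the loop terminates if it has to reach zero within a tolerance that is small compared with its steps.* Figure 1 is an example. The operator $\oplus_p$ selects its left argument with probability $p$ and its right argument otherwise.

```
n ← 0;  y ← 100
while y⁴ > γ·n³ do
    n ← n + 1
    y ← y + n  ⊕_{1/2}  y − n
end while
```
**Fig. 1.** A loop that is PAST for $\gamma=276$, and AST but not PAST for $\gamma=275$.

For the guard $y>0$, results of Denisov, Sakhanenko and Wachtel [9] give the tail exponent $d+1/2$ for every $p$. The sharp threshold for that guard is therefore $1/2$, independently of the coin. With a tolerance, the threshold does depend on $p$, through the quality of its rational approximations.

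**Our approach.** Between iterations $n$ and $2n$, the walk lands in a window of radius $n^{d-s}$ about $n^{1/2-s}$ times on average. These landings can be clustered. If $k$ consecutive flips contain exactly $pk$ heads, the leading terms cancel and the walk moves by only about $k^{3/2}n^{d-1}$. How often this happens, exactly or approximately, is a Diophantine question.

We measure clustering by one number, the *resistance* of the window, and show that it determines the tail exponent (Section 2). We then compute the resistance by counting lattice points and, in the critical case, by solving an equilibrium problem on an interval (Section 3).

**Our contributions.** For loops with vanishing leading drift and unbounded runtime, we prove the following. The proofs of the lemmas and theorems are in the Appendix.

- We find $\mathbb P(T>N)$ up to a factor $N^{o(1)}$ for all parameters. We find it up to constant factors when $p$ is rational or has irrationality exponent below $5$ (Theorem 1).
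- For $1/4<s<1/2$, we give a formula for the degree threshold of PAST and bound it on both sides by the irrationality exponent of $p$ (Theorem 2).
- We obtain the exact PAST condition for Figure 1. No fixed template checked in real arithmetic certifies all of its PAST instances (Section 4).

## 2 Window Guards and Conditioning

We write $\|x\|$ for the distance from $x$ to the nearest integer, and $\varphi_t$ for the centred Normal density of variance $t$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the program. The letters $C$ and $\kappa$ denote positive constants that may change between occurrences. A probability is *negligible* if it decays faster than every power of the loop counter. A *dyadic* number is a power of two.

### 2.1 Programming Model

Fix $p\in(0,1)$, reals $c,d,s>0$, an initial value $y_0$, and real sequences
$$q_1[n]=(1-p)n^d+O(n^{d-1}),\qquad q_2[n]=-p\,n^d+O(n^{d-1}).\tag{1}$$
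Every polynomial random walk of degree $d\ge1$ whose drift has smaller degree takes this form after $y$ is multiplied by a nonzero constant.

```
n ← 0;  y ← y₀
repeat
    n ← n + 1
    y ← y + q₁[n]  ⊕_p  y + q₂[n]
until |y| ≤ c·n^(d−s)
```
**Fig. 2.** Polynomial random walk with a window guard.

Let $\xi_1,\xi_2,\dots$ be the independent coin flips, with $\xi_n=1$ if $q_1$ is chosen and $\xi_n=0$ otherwise. Let $Y_n$ be the value of $y$ after $n$ steps, ignoring the guard. We write $\mathbb P_{m,y}$ and $\mathbb E_{m,y}$ for the walk started from $Y_m=y$. Put
$$\rho_n=cn^{-s},\quad r_n=n^d\rho_n,\quad H=d+\tfrac12,\quad \sigma=\sqrt{p(1-p)},\quad V(t)=\frac{\sigma^2t^{2H}}{2H}.$$
Thus $r_n$ is the radius of the window, and $V(n)$ approximates the variance of $Y_n$.

**Definition 1 (Runtime).** Let $T=\inf\{n\ge1:|Y_n|\le r_n\}$ and $P_n=\mathbb P(T>n)$. The runtime is *unbounded* if $P_n>0$ for all $n$.

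We assume throughout that the runtime is unbounded. This holds whenever $|y_0|$ is large enough. Loops with bounded runtime are trivially PAST.

### 2.2 Loop Summations and Surviving Runs

The window is narrower than one step, so we need local estimates for sums of steps.

**Lemma 1 (Local estimates).** *Let $m$ be large and $1\le k\le m$. Put $D=(Y_{m+k}-Y_m)/m^d$ and $S=\sum_{i=1}^k(\xi_{m+i}-p)$. Then, uniformly in $k$:*

*(a) $|D-S|\le k^{3/2}m^{-1}\log m$, except with negligible probability.*

*(b) For $m^{-3/4}\le\rho\le1$,*
$$\sup_x\mathbb P(|D-x|\le\rho)\lesssim k^{-1/2}\min\{1,\ \rho+\rho mk^{-3/2}\}.$$

*(c) Let $k\ge m^{0.8}$ and $w=(V(m+k)-V(m))/m^{2d}$. For every interval $I$ of length at most $1$,*
$$\mathbb P(D\in I)=\int_I\varphi_w+O\big(|I|/k+m^{-3/4}k^{-1/2}\big).$$

Next, conditioning on survival does not change the order of magnitude of $Y_n$.

**Lemma 2 (Surviving runs).** *For large dyadic $n\le N$:*

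*(a) $P_N\gtrsim(n/N)^HP_n$.*

*(b) $\mathbb E(Y_n^2\mid T>n)\lesssim n^{2H}$.*

*(c) $\mathbb P(|Y_n|\le xn^H\mid T>n)\lesssim x$ for $x\ge n^{-1/2}$.*

### 2.3 From Returns to Tail Bounds

The next definition counts the returns that quickly follow a landing. It divides by $\rho_m\sqrt m$, the order of the mean number of landings in a dyadic block.

**Definition 2 (Resistance).** Let $s\le1/2$, let $n$ be dyadic, and let $L=\lfloor n^{0.9}\rfloor$. A *weight* is a probability density $g\le n^{1/8}$ that vanishes outside $[-1,1]$, such that each set $\{g>t\}$ is a union of at most two intervals. The block $[n,2n]$ has *resistance $R$ with error $\varepsilon$* if, for some weight $g$,
$$\Big|\frac1{\rho_m\sqrt m}\sum_{k=0}^{L}\mathbb E_{m,y}\,g(Y_{m+k}/r_{m+k})-R\Big|\le\varepsilon\tag{2}$$
for all integers $m\in[n,2n]$ and all $|y|\le r_m$.

For $0<\nu\le1$ and $t>0$, define
$$\Psi(\nu)=\frac{\Gamma(1-\nu/2)}{\nu\,\Gamma((1-\nu)/2)},\qquad 
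F(t,y)=\int_0^\infty\tau^{(\nu-1)/2}\big(\varphi_\tau(0)-\varphi_{\tau-t}(y)\mathbf 1_{\tau>t}\big)\,d\tau,$$
with $\Psi(1)=0$. By log-convexity of $\Gamma$, the function $\Psi$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$.

**Lemma 3 (Test function).** *We have $F(t,y)=t^{\nu/2}F(1,y/\sqrt t)$ and $F(1,0)=\sqrt2\,\Psi(\nu)$. The function $F(1,\cdot)$ is even, 1-Lipschitz, and strictly increasing on $[0,\infty)$. For $t'\ge t$ and a standard Normal variable $Z$,*
$$\mathbb E\,F\big(t',y+\sqrt{t'-t}\,Z\big)=F(t,y)+\int_t^{t'}\tau^{(\nu-1)/2}\varphi_{\tau-t}(y)\,d\tau.\tag{3}$$

For the right $\nu$, the gain in (3) balances the loss through termination.

**Lemma 4 (Resistance determines the exponent).** *Let $s\le1/2$ and fix $R\ge0$. Define $\nu$ and $\theta$ by*
$$\Psi(\nu)=\sigma\sqrt H\,R,\qquad\theta=H\nu.\tag{4}$$
*Put $\Phi_n=\mathbb E[F(V(n),Y_n);\,T>n]$. For large dyadic $n$ we have $\Phi_n\asymp n^\theta P_n$. If moreover $[n,2n]$ has resistance $R$ with error $\varepsilon\le1$, then*
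$$\Phi_{2n}=\Phi_n\big(1+O(\varepsilon+n^{-1/40})\big).$$

Resistance zero gives $\theta=d+1/2$. The window is then as effective as the guard $y>0$.

## 3 Returns and the Arithmetic of the Coin

### 3.1 Resonant Times

**Definition 3 (Resonance).** For real $t\ge1$, let
$$\Lambda(t)=\min_{v=1,2,\dots}\max\Big\{v\,t^{(1-4s)/6},\ \big(t^{1-s}\,v\|vp\|\big)^{1/2}\Big\}.$$
The time $t$ is *resonant* if $\Lambda(t)\le1$. The logarithmic length of the non-resonant times up to $N$ is
$$\ell(N)=\int_1^N\mathbf 1_{\Lambda(t)>1}\,\frac{dt}t.$$

When $\Lambda$ is large, quick returns contribute almost nothing to the resistance.

**Lemma 5 (Few returns).** *Let $s\le1/2$. Put $R=0$ if $s<1/2$, and $R=1/(2c)$ if $s=1/2$.*

*(a) The block $[n,2n]$ has resistance $R$ with error $O(\Lambda(n)^{-1}\log^2n+n^{-\kappa})$.*

*(b) If $s=1/4$ and $p$ is irrational, it has resistance $0$ with error $o(1)$.*

When $\Lambda$ is small, landings are so clustered that most runs have none.

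**Lemma 6 (Few terminations).** *Let $n$ be large and dyadic. If $s\le1/2$, then $\mathbb P(n<T\le2n)\lesssim\Lambda(n)(\log n)P_n$. If $s>1/2$, then $\mathbb P(n<T\le2n)\lesssim n^{-\kappa}P_n$.*

### 3.2 Rational Coins at the Critical Width

For rational $p$ and $s=1/4$, the function $\Lambda$ is eventually constant, and neither lemma decides the tail. Here quick returns are governed by the Riesz kernel $|x-z|^{-2/3}$. We take as weight a truncation of its equilibrium density.

**Lemma 7 (Critical resistance).** *Let $s=1/4$ and $p=u/v$ in lowest terms. Then $[n,2n]$ has resistance*
$$R=\frac{\Gamma(1/3)^4}{\pi^2\,v\,(324\,\sigma^4d\,c^2)^{1/3}}\tag{5}$$
*with error $O(n^{-\kappa})$.*

### 3.3 The Tail of the Stopping Time and PAST

For irrational $p$, the *irrationality exponent* $\mu(p)$ is the supremum of the $\mu$ for which $|p-u/v|<v^{-\mu}$ has infinitely many rational solutions. It equals $2$ for almost every $p$ and, by Roth's theorem, for every algebraic irrational. The *Liouville numbers* are the irrationals with $\mu(p)=\infty$. For $1/4<s\le1/2$, put
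$$\lambda=\frac{6(1-s)}{4s-1}\ \ge\ 3.$$

**Theorem 1 (Tail of the runtime).** *Consider Figure 2 with steps (1) and unbounded runtime. Let $R$ be given by (5) if $s=1/4$ and $p$ is rational. Let $R=1/(2c)$ if $s=1/2$, and $R=0$ in all other cases. Define $\theta$ by (4).*

1. *Let $s\le1/4$. Then $\mathbb P(T>N)=N^{-\theta+o(1)}$. Moreover $\mathbb P(T>N)\asymp N^{-\theta}$, except possibly when $s=1/4$ and $p$ is a Liouville number.*
2. *Let $1/4<s\le1/2$. Then*
$$\mathbb P(T>N)=e^{-\theta\,\ell(N)}N^{o(1)}.$$
*If $p$ is irrational and $\mu(p)<2+\lambda$, then $\mathbb P(T>N)\asymp N^{-\theta}$. If $p$ is rational, then $\mathbb P(T=\infty)>0$.*
3. *Let $s>1/2$. Then $\mathbb P(T=\infty)>0$.*

This gives the counterpart, for window guards, of the threshold in [20].

**Theorem 2 (Degree threshold).** *Fix $1/4<s<1/2$. Put*
$$\delta=\liminf_{N\to\infty}\frac{\ell(N)}{\log N},\qquad d_{\min}(p)=\frac1\delta-\frac12\in[\tfrac12,\infty].$$
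*A loop of Figure 2 with steps (1) and unbounded runtime is AST if and only if $p$ is irrational. It is PAST if $d>d_{\min}(p)$, and not PAST if $d<d_{\min}(p)$. Furthermore:*

1. *If $p$ is irrational and $\mu(p)\le2+\lambda$, then $d_{\min}(p)=1/2$.*
2. *If $p$ is irrational and $2+\lambda<\mu(p)<\infty$, then*
$$\frac{\mu(p)-2}{\lambda}\ \le\ d_{\min}(p)+\frac12\ \le\ \frac{\mu(p)-2}{\lambda-1}.$$
3. *If $p$ is rational or a Liouville number, then $d_{\min}(p)=\infty$.*

**Example 1.** Take the steps $(1-p)n$ and $-pn$, the guard $|y|^3>n^2$, and a large initial value. The drift is zero for every $p$, and $d=1$, $s=1/3$, $\lambda=12$. For $p=1/\sqrt2$ we get $\mathbb P(T>N)\asymp N^{-3/2}$, so the loop is PAST. For every rational $p$ it runs forever with positive probability. For $p=\sum_{j\ge1}10^{-j!}$ it is AST but not PAST.

**Higher moments.** Whenever $\mathbb P(T>N)\asymp N^{-\theta}$, the moment $\mathbb E(T^z)$ is finite exactly for $z<\theta$. In the setting of Theorem 2, it is finite for $0<z<H\delta$ and infinite for $z>H\delta$. A Liouville coin therefore gives an AST loop with no finite moment of positive order.

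## 4 Explicit Thresholds and Automation

Table 1 summarises Theorem 1 for two classes of coins. The entries with $\nu$ have $0<\nu<1$, and $\nu$ increases continuously with $c$.

**Table 1.** Order of $\mathbb P(T>N)$ for loops with unbounded runtime.

| Window | $p$ rational | $p$ irrational, $\mu(p)<5$ |
|---|---|---|
| $0<s<1/4$ | $N^{-H}$ | $N^{-H}$ |
| $s=1/4$ | $N^{-H\nu}$ | $N^{-H}$ |
| $1/4<s<1/2$ | not AST | $N^{-H}$ |
| $s=1/2$ | not AST | $N^{-H\nu}$ |
| $s>1/2$ | not AST | not AST |

**Corollary 1 (PAST of Figure 1).** *For every $\gamma>0$, Figure 1 is AST. It is PAST if and only if*
$$\gamma>\gamma^*:=\frac{\Gamma(1/3)^{42}}{2^9\,3^5\,\pi^{21}}\approx275.05 .$$

*Proof.* Halving $y$ gives Figure 2 with $p=\sigma=1/2$, $d=1$, $s=1/4$ and $c=\gamma^{1/4}/2$. For $\gamma\le\gamma^*$ the runtime is unbounded, since the run that always adds $n$ satisfies $100+n(n+1)/2>5n\ge\gamma^{1/4}n^{3/4}$. For $\gamma>\gamma^*$ there is nothing to prove if the runtime is bounded. So we may apply Theorem 1, which gives $\mathbb P(T>N)\asymp N^{-3\nu/2}$ with
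$$\Psi(\nu)=\frac{\sqrt{3/2}\;\Gamma(1/3)^4}{324^{1/3}\,\pi^2\,\gamma^{1/6}}.$$
PAST is equivalent to $\nu>2/3$, that is, to $\Psi(\nu)<\Psi(2/3)$. The reflection and duplication formulas give $\Psi(2/3)=2^{1/3}\pi^{3/2}/\Gamma(1/3)^3$. Solving for $\gamma$ gives the claim. ∎

**Corollary 2 (Fixed templates are incomplete).** *Let $\mathcal S\subseteq(0,\infty)$ be definable in the first-order theory of the reals with rational coefficients. If Figure 1 is PAST for every $\gamma\in\mathcal S$, then $\mathcal S$ misses a nonempty interval $(\gamma^*,\gamma^*+\varepsilon)$ of PAST instances.*

*Proof.* If $\mathcal S$ is nonempty, its infimum is at least $\gamma^*$, and it is algebraic by quantifier elimination. The numbers $\Gamma(1/3)$ and $\pi$ are algebraically independent [8], so $\gamma^*$ is transcendental. ∎

The corollary applies to the values of $\gamma$ certified by any fixed polynomial or piecewise polynomial template for a ranking supermartingale and an invariant, when the conditions are checked over the reals.

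## 5 Related Work

The model and the question of a degree threshold come from Winkler and Kovács [20]. Automated methods for polynomial probabilistic programs construct supermartingales [6,14], and decision procedures are known for certain linear loops [13]. Corollary 2 shows a limit of fixed templates on a loop with two variables.

For one-sided guards, the exponent $d+1/2$ is due to Aurzada and Baumgarten [1] and, with moving boundaries, to Denisov, Sakhanenko and Wachtel [9]. These results do not cover an exit set that the walk can jump over. The comparison of $P_n$ with the first moment of the surviving runs, used for Lemma 2, follows an idea of [9].

The closest work on returns concerns the fair walk $\sum\pm a_n$ and a fixed window. Bhattacharya and Volkov [3] prove transience for distinct integer steps. Bhattacharya, Crane and Johnston [2] prove it for $a_n=n^{d+o(1)}$ with $d>1/2$, and leave $a_n=n^d$ with $d\le1/2$ undecided. Volkov [19] gives a proof for smooth weights with $d>1/2$ through a local limit theorem. The question for $a_n=n^d$ corresponds to AST in our case $p=1/2$, $s=d$, and we claim no priority for that qualitative special case. Our contribution is the tail exponent, its value at the critical widths, and its dependence on the arithmetic of $p$.

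Several underlying ideas are classical. Continuously varying survival exponents occur for square-root boundaries [5] and under partial survival [12]. Replacing small obstacles by an absorption rate determined by their capacity goes back at least to Kac [10]. The kernel in Lemma 7 reflects the stable law of index $1/3$ for the areas of random walk excursions, which appears in Sinai's work [17].

## 6 Conclusions

When a polynomial random walk with vanishing leading drift must land in a window narrower than its steps, termination is governed by the clustering of its landings. This produces two critical widths, $n^{d-1/4}$ and $n^{d-1/2}$, and a Diophantine degree threshold between them. Where we obtain only logarithmic asymptotics, PAST exactly at the threshold remains open. We also do not prove that $N^\theta\,\mathbb P(T>N)$ converges in the cases where it is bounded above and below.

## References

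1. F. Aurzada, C. Baumgarten. Survival probabilities of weighted random walks. ALEA 8 (2011).
2. S. Bhattacharya, E. Crane, T. Johnston. Recurrence, transience and anti-concentration of Rademacher random walks. arXiv:2510.24568.
3. S. Bhattacharya, S. Volkov. Recurrence and transience of Rademacher series. ALEA 20 (2023).
4. E. Bolthausen. An estimate of the remainder in a combinatorial central limit theorem. Z. Wahrsch. Verw. Gebiete 66 (1984).
5. L. Breiman. First exit times from a square root boundary. Proc. Fifth Berkeley Symposium (1967).
6. K. Chatterjee, H. Fu, A. K. Goharshady. Termination analysis of probabilistic programs through Positivstellensatz's. CAV 2016.
7. L. H. Y. Chen, L. Goldstein, Q.-M. Shao. *Normal Approximation by Stein's Method.* Springer (2011).
8. G. V. Chudnovsky. *Contributions to the Theory of Transcendental Numbers.* AMS (1984).
9. D. Denisov, A. Sakhanenko, V. Wachtel. First-passage times for random walks with nonidentically distributed increments. Ann. Probab. 46 (2018).
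10. M. Kac. Probabilistic methods in some problems of scattering theory. Rocky Mountain J. Math. 4 (1974).
11. A. Ya. Khinchin. *Continued Fractions.* University of Chicago Press (1964).
12. S. N. Majumdar, A. J. Bray. Persistence with partial survival. Phys. Rev. Lett. 81 (1998).
13. É. Meyer, J. Giesl. Deciding termination of simple randomized loops. arXiv:2506.18541.
14. M. Moosbrugger, E. Bartocci, J.-P. Katoen, L. Kovács. Automated termination analysis of polynomial probabilistic programs. ESOP 2021.
15. V. V. Petrov. *Sums of Independent Random Variables.* Springer (1975).
16. G. Pólya, G. Szegő. Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen. J. Reine Angew. Math. 165 (1931).
17. Ya. G. Sinai. Distribution of some functionals of the integral of a random walk. Theoret. Math. Phys. 90 (1992).
18. J. D. Vaaler. Some extremal functions in Fourier analysis. Bull. Amer. Math. Soc. 12 (1985).
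19. S. Volkov. An easy proof of transience of one-dimensional Rademacher walk with power weights. arXiv:2611.31508.
20. L. Winkler, L. Kovács. Positive almost-sure termination of polynomial random walks. arXiv:2504.19575.

## A Appendix

Besides Hoeffding's inequality, Stirling's formula and Pick's theorem, we use the following published results.

- **(F1)** Esseen's inequality [15]: $\sup_x\mathbb P(|X-x|\le\rho)\le C\rho\int_{|t|\le1/\rho}|\mathbb Ee^{2\pi\mathrm itX}|\,dt$.
- **(F2)** Selberg's functions [18]: for a bounded interval $I$ and $\Delta>0$, there are continuous integrable $f_-\le\mathbf 1_I\le f_+$ with $\int|f_\pm-\mathbf 1_I|=1/\Delta$ and Fourier transforms supported in $[-\Delta,\Delta]$.
- **(F3)** The $L^1$ Berry–Esseen bound [7]: let $X$ be a sum of independent centred variables bounded by $b$, and let $X'$ be centred Normal with the same variance. Then $|\mathbb Ef(X)-\mathbb Ef(X')|\le Cb$ for 1-Lipschitz $f$.
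- **(F4)** A case of [4]: if $pk$ is an integer, the standardised sum of a uniform $pk$-element subset of $\{1,\dots,k\}$ has distribution function within $O(k^{-1/2})$ of the standard Normal one.
- **(F5)** The equilibrium identity [16]: $\int_{-1}^1|x-z|^{-2/3}(1-z^2)^{-1/6}dz=2\pi$ for $|x|\le1$.
- **(F6)** Best approximations [11]: for irrational $p$, let $1=v_0<v_1<\cdots$ be the integers at which $\|vp\|$ reaches a new minimum. Then $\|v_jp\|>1/(2v_{j+1})$.

### A.1 Proofs for Section 2

**Proof of Lemma 1.** By (1), $D=\sum_{i=1}^ka_i(\xi_{m+i}-p)+b$ with deterministic
$$a_i=(1+i/m)^d+O(1/m),\qquad b=O(k/m).\tag{6}$$
Since $|a_i-1|\lesssim k/m$, Hoeffding's inequality gives (a).

Let $\phi(t)=\mathbb Ee^{2\pi\mathrm itD}$. From $|1-p+pe^{2\pi\mathrm ix}|^2=1-4\sigma^2\sin^2\pi x$ we obtain
$$|\phi(t)|\le\exp\Big(-8\sigma^2\sum_i\|ta_i\|^2\Big).$$
As $a_i\asymp1$, Hölder's inequality gives, for every unit interval $U$,
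$$\int_U|\phi|^{1/2}\le\prod_i\Big(\int_Ue^{-4\sigma^2k\|ta_i\|^2}dt\Big)^{1/k}\lesssim k^{-1/2}.\tag{7}$$

By (6), $\kappa j/m\le a_{i+j}-a_i\le Cj/m$ once $j$ exceeds a constant. Let $k\ge k_0$ for a large constant $k_0$, and let $0<|t|\le m^{3/4}$. Choose $j=\lfloor\min\{k/2,\ m/(2C|t|)\}\rfloor$. For $i\le k/2$ we have $|t(a_{i+j}-a_i)|\le1/2$, so
$$\|ta_i\|+\|ta_{i+j}\|\ge|t(a_{i+j}-a_i)|\gtrsim\min\{1,|t|k/m\}.$$
Squaring and summing over $i$ yields
$$|\phi(t)|^{1/2}\le e^{-\kappa k}+e^{-\kappa t^2k^3/m^2}.\tag{8}$$

For (b), apply (F1) and split the integral into unit intervals. Estimate (7) alone gives the bound $Ck^{-1/2}$. Using (7) for one factor $|\phi|^{1/2}$ and (8) for the other gives
$$C\rho k^{-1/2}\big(1+mk^{-3/2}+\rho^{-1}e^{-\kappa k}\big)\lesssim\rho k^{-1/2}(1+mk^{-3/2}).$$
For $k<k_0$ the bound in (b) is trivial.

For (c), note that $w\asymp k$, $\operatorname{Var}D=w+O(1)$ and $\mathbb ED=O(1)$. For a small constant $t_0$, Taylor expansion of $\log\phi$ gives
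$$|\phi(t)-e^{-2\pi^2wt^2}|\lesssim(|t|+k|t|^3)e^{-\kappa kt^2}\qquad(|t|\le t_0).$$
For $t_0\le|t|\le\Delta:=m^{3/4}$, both characteristic functions are negligible, by (8) and $k\ge m^{0.8}$. So their difference has $L^1$ norm $O(1/k)$ on $[-\Delta,\Delta]$. Fourier inversion for the functions of (F2) gives
$$\mathbb Ef_\pm(D)=\int f_\pm\varphi_w+O\big((|I|+\Delta^{-1})/k\big).$$
Finally, $\int f_\pm\varphi_w=\int_I\varphi_w+O(\Delta^{-1}k^{-1/2})$. ∎

**Proof of Lemma 2.** Let $e_n=\mathbb E[|Y_n|;T>n]$ and $z_n=n^HP_n$. We first show that, for large dyadic $n$,
$$e_{2n}\ge e_n-Cn^{-1/2}z_n,\qquad z_{2n}\le\tfrac14z_n+\tfrac K2e_{2n}.\tag{9}$$
The constants $C$ and $K\ge1$ will not depend on the state, or the time up to $n$, at which the walk is started.

Suppose $Y_n=y>r_n$, and let $\tau$ be the first $i>n$ with $Y_i\le r_i$. On $[n,2n]$, both the total drift and the window radius are $O(n^d)$. Optional stopping at $\min(\tau,2n)$ therefore gives $\mathbb E_{n,y}[Y_{2n};\tau>2n]\ge y-Cn^d$. The case $y<-r_n$ is symmetric. This proves the first inequality.

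Lemma 1(b) with $\rho=1$ gives
$$\sup_y\mathbb P_{n,y}\big(|Y_{2n}|\le x(2n)^H\big)\le Cx\qquad(x\ge(2n)^{-1/2}).\tag{10}$$
Hence $P_{2n}\le CxP_n+e_{2n}/(x(2n)^H)$. A small constant $x$ gives the second inequality.

If $z_n\le Ke_n$ at some large dyadic $n$, then (9) gives $e_{2n}\ge(1-CKn^{-1/2})e_n\ge e_n/2$, and so $z_{2n}\le Ke_{2n}$. By induction,
$$z_m\le Ke_m\quad\text{and}\quad e_N\gtrsim e_m\qquad\text{for all dyadic }N\ge m\ge n.\tag{11}$$

We must show that this induction starts. Since the runtime is unbounded, the walk can survive to a large time and then step away from zero repeatedly. With positive probability it thus survives to a large dyadic time $n_1$ with $|Y_{n_1}|\ge n_1^H$. The walk started from such a state satisfies (11). Hence $e_n\gtrsim1$ for the original walk.

If $z_n>Ke_n$ held for all large dyadic $n$, then (9) would give $z_{2n}\le z_n/2$, and so $e_n\to0$. This is a contradiction. Thus (11) holds for the original walk.

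Let $Q_n=\mathbb E[Y_n^2;T>n]$. Then
$$Q_{2n}\le Q_n+Cn^de_n+Cn^{2H}P_n\le Q_n+Cn^He_n.$$
Summing with (11) gives $Q_n\lesssim n^He_n$. By Cauchy–Schwarz, $e_n^2\le P_nQ_n\lesssim z_ne_n$. So $e_n\asymp z_n$, which proves (a) and (b). Part (c) follows from (10), applied from time $n/2$, and (a). ∎

**Proof of Lemma 3.** The integrand defining $F$ is $O(\tau^{\nu/2-2})$ at infinity and has integrable singularities. Scaling follows by substitution. Identity (3) follows from Fubini's theorem and $\varphi_a*\varphi_b=\varphi_{a+b}$.

For $0\le y<y'$,
$$F(1,y')-F(1,y)=\int_0^\infty(1+\tau)^{(\nu-1)/2}\big(\varphi_\tau(y)-\varphi_\tau(y')\big)d\tau\in(0,\,y'-y],$$
because $\int_0^\infty(\varphi_\tau(0)-\varphi_\tau(y))\,d\tau=|y|$. Finally,
$$\sqrt{2\pi}\,F(1,0)=\frac2\nu+\int_1^\infty\tau^{(\nu-1)/2}\big(\tau^{-1/2}-(\tau-1)^{-1/2}\big)d\tau.$$
The integral is analytic for $\operatorname{Re}\nu<2$. For $\nu<0$ it equals $-2/\nu-\mathrm B(-\nu/2,1/2)$, where $\mathrm B$ is the Beta function. By analytic continuation, the right-hand side equals $-\sqrt\pi\,\Gamma(-\nu/2)/\Gamma((1-\nu)/2)=2\sqrt\pi\,\Psi(\nu)$. ∎

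**Proof of Lemma 4.** Lemma 3 and Lemma 2(b) give $\Phi_n\lesssim n^\theta P_n$. Lemma 3 and Lemma 2(c) give the reverse bound.

Let $g$ be the weight in (2), and put $\omega_i=V(i)^{(\nu-1)/2}V'(i)/r_i$. For $n\le i\le2n$,
$$\omega_i\rho_i\sqrt i=\sigma\sqrt{2H}\,V(i)^{\nu/2}\asymp n^\theta.\tag{12}$$
For $n\le m\le2n$, define
$$M(m,y)=\mathbb E_{m,y}\Big[F(V(2n),Y_{2n})-\sum_{i=m}^{2n}\omega_i\,g(Y_i/r_i)\Big].$$
Since $g$ vanishes outside $[-1,1]$, the process $M(m,Y_m)$ is a martingale until the walk lands in the window. Optional stopping gives
$$\mathbb E[M(n,Y_n);T>n]=\Phi_{2n}+\mathbb E[M(T,Y_T);\,n<T\le2n].\tag{13}$$

*Step 1: the distant terms.* Let
$$J(m,y)=\sum_{i=m}^{\min(m+L,2n)}\omega_i\,\mathbb E_{m,y}\,g(Y_i/r_i).$$
We claim that, uniformly in $m$ and $y$,
$$M(m,y)=F(V(m),y)-J(m,y)+O(n^{\theta-1/20}).\tag{14}$$

The function $F(V(2n),\cdot)$ has Lipschitz constant $O(n^{\theta-H})$. The increment $Y_{2n}-Y_m$ has mean $O(n^d)$ and variance $V(2n)-V(m)+O(n^{2d})$. By (F3), replacing it with a centred Normal variable of variance $V(2n)-V(m)$ changes the first term of $M$ by $O(n^{\theta-1/2})$.

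For $i=m+k$ with $k>L$, apply Lemma 1(c) to the sets $\{g>t\}$ and integrate over $0<t<n^{1/8}$. Since $\rho_n\gtrsim n^{-1/2}$ and $|\varphi_w'|\lesssim1/k$, we get
$$\mathbb E_{m,y}\,g(Y_i/r_i)=r_i\,\varphi_{V(i)-V(m)}(y)+O(n^{-1/8}\rho_nk^{-1/2}).$$
By (12), these errors contribute $O(n^{\theta-1/8})$ to $M$.

The main terms are the values of $V(i)^{(\nu-1)/2}V'(i)\varphi_{V(i)-V(m)}(y)$. As a function of real $k=i-m$, this is $O(n^{\theta-1/2}k^{-1/2})$, with derivative $O(n^{\theta-1/2}k^{-3/2})$. Its sum over $L<k\le2n-m$ therefore differs from its integral over $0<k\le2n-m$ by $O(n^{\theta-1/2}\sqrt L)$. That integral is the one in (3) with $t=V(m)$ and $t'=V(2n)$. This proves (14).

*Step 2: cancellation in the window.* Let $|y|\le r_m$ and $m\le2n-L$. For $m\le i\le m+L$ we have $\omega_i=\omega_m(1+O(n^{-1/10}))$. So (2), (4), (12) and Lemma 3 give
$$J(m,y)=F(V(m),0)+O\big(n^\theta(\varepsilon+n^{-1/10})\big).$$
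Also $F(V(m),y)=F(V(m),0)+O(n^{\theta-1/2})$. Hence
$$M(m,y)=O\big(n^\theta(\varepsilon+n^{-1/20})\big).\tag{15}$$

*Step 3: the ends of the block.* Stopping at the first landing and using (2), we have for all $m,y$
$$0\le J(m,y)\lesssim n^\theta\,\mathbb P_{m,y}\big(\text{the walk is in the window at some time in }[m,m+L]\big).$$
By Hoeffding's inequality, this probability is negligible if $|y|\ge n^{H-1/40}$. Lemma 2(c) then gives $\mathbb E[J(n,Y_n);T>n]\lesssim n^{\theta-1/40}P_n$.

Similarly, Lemma 1(b) gives $\mathbb P_{n,y}(|Y_{2n-L}|\le n^{H-1/40})\lesssim n^{-1/40}$ for every $y$. Hence $\mathbb P(2n-L<T\le2n)\lesssim n^{-1/40}P_n$. On this event $M(T,Y_T)=O(n^\theta)$, by (14).

Substituting these bounds, (14) and (15) into (13) gives $\Phi_{2n}=\Phi_n+O((\varepsilon+n^{-1/40})n^\theta P_n)$. ∎

### A.2 Proofs for Section 3

In this subsection $\rho=\rho_n$.

**Proof of Lemma 5.** Take $g=\frac12\mathbf 1_{[-1,1]}$. The term $k=0$ in (2) contributes $1/(2\rho_m\sqrt m)=R+O(n^{-\kappa})$. It remains to bound
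$$\frac1{\rho\sqrt n}\sum_{k=1}^L\pi_k,\qquad\pi_k=\mathbb P_{m,y}(|Y_{m+k}|\le r_{m+k}).\tag{16}$$

(a) Fix a dyadic $K\le2L$, put $h=\rho+K^{3/2}/n$, and consider $K/2<k\le K$. Lemma 1(b) gives $\pi_k\lesssim\rho K^{-1/2}(1+1/h)$.

A return requires $|D|\lesssim\rho$, and $S\in\mathbb Z-kp$. By Lemma 1(a), $\pi_k$ is therefore negligible unless $\|kp\|\le W:=Ch\log n$. Let $X$ count the $k\in[1,K]$ with this property. Up to negligible terms, this range of $k$ contributes to (16) at most a constant times
$$\sqrt{K/n}+\frac X{h\sqrt{Kn}}.$$

Consider the integer points of the parallelogram $\{(k,l):|k|\le K,\ |kp-l|\le W\}$, whose area is $4KW$. If they are not collinear, Pick's theorem for their convex hull gives $X\lesssim KW$. The contribution is then $O(\sqrt{K/n}\,\log n)$.

Suppose they are collinear and $X>0$. The points with $k\ge1$ are then positive multiples of one point $(v,u)$, so
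$$X\le\min\Big\{\frac Kv,\frac W{\|vp\|}\Big\}\le\min\Big\{\frac Kv,\Big(\frac{KW}{v\|vp\|}\Big)^{1/2}\Big\}.$$
Use $h\ge\rho^{2/3}K^{1/2}n^{-1/3}$ with the first bound and $h\ge\rho$ with the second. This gives
$$\frac X{h\sqrt{Kn}}\lesssim\min\Big\{\frac1{v\rho^{2/3}n^{1/6}},\Big(\frac{\log n}{n\rho v\|vp\|}\Big)^{1/2}\Big\}\lesssim\frac{\sqrt{\log n}}{\Lambda(n)}.$$
Summing over the $O(\log n)$ values of $K$ proves (a).

(b) Here $\rho\sqrt n\asymp n^{1/4}$. Fix $\eta\in(0,1)$. By Lemma 1(b), the terms with $k\le\eta\sqrt n$ contribute $O(\sqrt\eta)$ to (16). Those with $k\ge\sqrt n/\eta$ contribute $O(\eta+n^{-1/20})$.

Each remaining $\pi_k$ is $O(k^{-1/2})$, and is negligible unless $\|kp\|\le n^{-1/5}$. The multiples of an irrational number are equidistributed modulo one, so only $o(\sqrt n)$ of these $k$ qualify. Their contribution is $o(1)$. Now let $\eta\to0$. ∎

**Proof of Lemma 6.** Let $Z$ count the times $i\in(n,3n]$ with $|Y_i|\le C_0r_n$, where $C_0$ is a large constant. Apply Lemma 1(b) from time $\lceil i/2\rceil$, and then Lemma 2(a). This gives
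$$\mathbb E[Z;\,T>n/2]\lesssim\sqrt n\,\max\{\rho,n^{-3/4}\}\,P_n.\tag{17}$$
On $\{n<T\le2n\}$ we have $Z\ge1$, which settles the case $s>1/2$.

Let $s\le1/2$. Let $v$ attain the minimum in $\Lambda(n)$, let $u$ be an integer nearest to $vp$, and put
$$K=\min\{(n\rho)^{2/3}/\log n,\ \rho v/\|vp\|\},$$
where division by zero gives $\infty$. Suppose $T=m\in(n,2n]$, and let $k=jv\le K$ with $j\ge1$. Then $|ju-kp|\le\rho$. So the next $k$ flips contain exactly $ju$ ones with probability $\gtrsim k^{-1/2}$.

On that event, Lemma 1(a) gives $|D|\le2\rho$ except with negligible probability, and then time $m+k$ is counted by $Z$. Given the past at time $m$, the expectation of $Z$ is thus at least
$$1+\kappa\sum_{1\le j\le K/v}(jv)^{-1/2}\gtrsim\sqrt K/v.$$
By (17), $\mathbb P(n<T\le2n)\lesssim\rho\sqrt n\,vK^{-1/2}P_n\lesssim\Lambda(n)(\log n)P_n$. ∎

**Proof of Lemma 7.** Let $x=y/r_m\in[-1,1]$. We first prove that, uniformly over intervals $I\subseteq[-1,1]$,
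$$\frac1{\rho_m\sqrt m}\sum_{k=0}^L\mathbb P_{m,y}(Y_{m+k}/r_{m+k}\in I)=A\int_I|x-z|^{-2/3}dz+O(n^{-0.01}),\tag{18}$$
where
$$A=\frac{48^{1/6}\,\Gamma(4/3)}{2\pi v\,(\sigma^4dc^2)^{1/3}}.$$

Put $K=n^{0.51}$. By Lemma 1(b), the terms with $k>K$ sum to $O(\rho\sqrt L+\rho n/K)$. After normalisation this is within the error of (18), as is the term $k=0$.

Let $1\le k\le K$. Since $S\in\frac1v\mathbb Z$, Lemma 1(a) shows that a return with $S\ne0$ has negligible probability. The event $S=0$ requires $v\mid k$, and then has probability $(2\pi\sigma^2k)^{-1/2}(1+O(1/k))$. On this event, (6) gives
$$D=\frac dm\,U+O(k^3/m^2+k/m),\qquad U=\sum_{i=1}^ki(\xi_{m+i}-p).$$
The error is $O(\rho n^{-1/5})$, and $r_{m+k}/r_m=1+O(k/m)$. So, on $\{S=0\}$, the event in (18) lies between the two events $x+dU/(m\rho_m)\in I^\pm$. Here $I^\pm$ is $I$ enlarged or shrunk by $O(n^{-1/5})$.

Given $S=0$, the positions of the ones form a uniform $pk$-element subset. Thus $U$ has conditional mean $0$ and variance $\sigma^2k^2(k+1)/12$. Put $\beta=d\sigma/(\sqrt{12}\,m\rho_m)$. By (F4), the two events have conditional probabilities $f_\pm(k)+O(k^{-1/2})$, where
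$$f_\pm(k)=\int_{I^\pm}\varphi_{\beta^2k^3}(z-x)\,dz.$$
After multiplication by $\mathbb P(S=0)$, these errors sum to $O(\log n)$.

Each $f_\pm$ is a difference of two monotone functions with values in $[0,1]$. Hence
$$\sum_{1\le k\le K,\ v\mid k}\frac{f_\pm(k)}{\sqrt{2\pi\sigma^2k}}=\frac1v\int_0^\infty\frac{f_\pm(k)}{\sqrt{2\pi\sigma^2k}}\,dk+O(1+\rho n/K).$$
The substitution $k\mapsto1/k$ gives, for $z\neq x$,
$$\frac1v\int_0^\infty\frac{\varphi_{\beta^2k^3}(z-x)}{\sqrt{2\pi\sigma^2k}}\,dk=\frac{2^{1/3}\,\Gamma(4/3)}{2\pi v\sigma\beta^{1/3}}\,|x-z|^{-2/3}=\rho_m\sqrt m\,A\,|x-z|^{-2/3}.$$
Replacing $I^\pm$ by $I$ changes the integral of $|x-z|^{-2/3}$ by $O(n^{-1/15})$. This proves (18).

Now let $g_0(z)=(1-z^2)^{-1/6}/\mathrm B(1/2,5/6)$, a probability density on $[-1,1]$. Let $g$ be $\min\{g_0,n^{0.005}\}$, normalised to have integral one. Then $g$ is a weight.

The set $\{g_0>t\}$ has length $O(t^{-6})$, so $\|g-g_0\|_{L^4}=O(n^{-\kappa})$. The kernels $|x-\cdot|^{-2/3}$ are uniformly bounded in $L^{4/3}[-1,1]$. Integrate (18) over the level sets of $g$, and apply Hölder's inequality and (F5). This gives (2) with error $O(n^{-\kappa})$ and
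$$R=\frac{2\pi A}{\mathrm B(1/2,5/6)}=\frac{48^{1/6}\,\Gamma(4/3)^2}{\sqrt\pi\,\Gamma(5/6)\,v\,(\sigma^4dc^2)^{1/3}}.$$
Since $\Gamma(5/6)=2^{4/3}\pi^{3/2}/(\sqrt3\,\Gamma(1/3)^2)$, this equals (5). ∎

**Proof of Theorem 1.** By monotonicity of $P_N$, it suffices to treat dyadic $N$. Put $\alpha=(4s-1)/6$.

*Survival.* Suppose $s>1/2$, or $s>1/4$ and $p$ is rational. In the second case $\Lambda(n)\lesssim n^{-\alpha}$. In both cases Lemma 6 gives $P_{2n}\ge(1-Cn^{-\kappa})P_n$, so $\mathbb P(T=\infty)>0$. For rational $p$ the function $\ell$ is bounded, so the formula in part 2 also holds.

*Pure power laws.* If all large blocks have resistance $R$ with error $O(n^{-\kappa})$, then Lemma 4 gives $\Phi_N\asymp1$, and so $P_N\asymp N^{-\theta}$. For rational $p$ and $s=1/4$, this hypothesis is Lemma 7. In the other claimed cases it follows from Lemma 5(a), once we check that $\Lambda(n)\ge n^\kappa$ for large $n$.

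For $s<1/4$ this is immediate. Otherwise choose a finite $\mu'>\mu(p)$ with $(\mu'-2)\alpha<1-s$. Then $v\|vp\|\gtrsim v^{2-\mu'}$. For small $\kappa$ and large $n$, every $v\le n^{\alpha+\kappa}$ therefore satisfies $n^{1-s}v\|vp\|\ge n^{2\kappa}$. Every larger $v$ satisfies $vn^{-\alpha}>n^\kappa$.

For $s=1/4$ and Liouville $p$, Lemmas 5(b) and 4 give $\Phi_N=N^{o(1)}$. This completes part 1.

*The general formula.* Let $1/4<s\le1/2$ and let $p$ be irrational. Note that $1-s=\lambda\alpha$. The minimum defining $\Lambda$ is attained at one of the $v_j$ in (F6). Put
$$x_j=\log v_j,\qquad z_j=-\log(v_j\|v_jp\|).$$
Then $z_j\le x_{j+1}$ for $j\ge1$. For $|\eta|\le\alpha/4$, the inequality $\Lambda(t)\le t^\eta$ holds exactly when $\log t$ lies in one of the intervals
$$I_j^\eta=\Big[\frac{x_j}{\alpha+\eta},\ \frac{z_j}{\lambda\alpha-2\eta}\Big].\tag{19}$$
The bounded interval with $j=0$ does not affect the asymptotics. Since $\lambda\ge3$, any other interval is empty unless $z_j\ge2x_j$. From one such index to the next, both $x_j$ and $z_j$ at least double.

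Fix a small $\eta>0$. By this doubling, only $O(\log\log N)$ of the intervals meet $[0,\log N]$. The set $I_j^\eta\setminus I_j^{-\eta}$ is covered by an interval of length $O(\eta x_j)$ around $x_j/\alpha$ and one of length $O(\eta z_j)$ around $z_j/(\lambda\alpha)$. Summing geometric series, these sets occupy length $O(\eta\log N)$ in $[0,\log N]$.

The large dyadic $n<N$ thus split into $O(\log\log N)$ runs of consecutive blocks, of three kinds. Consider a run that covers $[n_1,n_2]$.

- If $\Lambda(n)>n^\eta$ along the run, Lemmas 5(a) and 4 give $\log(P_{n_1}/P_{n_2})=\theta\log(n_2/n_1)+O_\eta(1)$.
- If $\Lambda(n)\le n^{-\eta}$ along the run, Lemma 6 gives $\log(P_{n_1}/P_{n_2})=O_\eta(1)$.
- If $n^{-\eta}<\Lambda(n)\le n^\eta$ along the run, Lemma 2(a) gives $0\le\log(P_{n_1}/P_{n_2})\le H\log(n_2/n_1)+O(1)$.

Runs of the third kind have total logarithmic length $O(\eta\log N)+O_\eta(\log\log N)$. Runs of the first kind have total logarithmic length $\ell(N)$, up to the same error. Therefore
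$$\log P_N=-\theta\,\ell(N)+O(\eta\log N)+O_\eta(\log\log N).$$
Since $\eta$ is arbitrary, part 2 follows. ∎

**Proof of Theorem 2.** Here $\theta=H$, and Theorem 1 gives $\liminf(-\log P_N/\log N)=H\delta$. If $H\delta>1$, then $\sum_NP_N<\infty$. If $H\delta<1$, then $NP_N$ is unbounded, so $\mathbb E(T)=\infty$. This proves the threshold statement. For rational $p$, the loop is not AST and $\delta=0$.

Let $p$ be irrational, and use the intervals (19) with $\eta=0$. By the definition of the irrationality exponent, $\mu(p)=2+\limsup z_j/x_j$.

Put $X_j=x_j/\alpha$. For large $j$, all intervals $I_i^0$ with $i<j$ end by $X_j/\lambda$, and all others start at or after $X_j$. Hence $\ell(e^{X_j})\ge(1-1/\lambda)X_j$. So $P_N\to0$ along a subsequence, and by monotonicity the loop is AST.

If $\mu(p)\le2+\lambda$, then $I_j^0$ has length $o(x_j)$. The $x_j$ of the nonempty intervals grow at least geometrically. Hence $\ell(N)=(1-o(1))\log N$ and $\delta=1$.

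Suppose $\mu(p)>2+\lambda$. Whenever $z_j>\lambda x_j$, the choice $\log N=z_j/(\lambda\alpha)$ gives $\ell(N)/\log N\le\lambda x_j/z_j$. Thus $\delta\le\lambda/(\mu(p)-2)$, and in particular $\delta=0$ for Liouville $p$.

Finally, let $\mu(p)<\mu'<\infty$. For large $j$ and $X_j\le\log N<X_{j+1}$, the logarithms of the resonant times up to $N$ lie in
$$[0,\ X_j/\lambda]\ \cup\ [X_j,\ X_j(\mu'-2)/\lambda].$$
Therefore $\ell(N)/\log N\ge(\lambda-1)/(\mu'-2)$. Letting $\mu'$ decrease to $\mu(p)$ gives $\delta\ge(\lambda-1)/(\mu(p)-2)$. ∎
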